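# Hardness of the Discrete Gauss Transform on random points

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

For sources $v_1,\dots,v_n$ and queries $u_1,\dots,u_n$ in $\mathbb R^d$, the *Discrete Gauss Transform (DGT)* is the list of values $F(u_j)=\frac1n\sum_i e^{-\|u_j-v_i\|^2}$. Such sums are the main cost in particle methods for diffusion and in kernel density estimation. We write the permitted additive error as $\varepsilon=2^{-L}$.

Direct summation is quadratic in $n$. The Fast Gauss Transform [GS91] takes time $nL^{O(d)}$, so it is useful only when $d$ is small. Axiotis, Makelov and Yuan [AMY] showed that some exponential dependence on the dimension is necessary. Under the Orthogonal Vectors (**OV**) conjecture, they excluded time $n^{2-\delta}L^{d^{1/2-\eta}}$ for dimensions as low as $6^{\omega(\log^* n)}$. Later work improved the exponent [AG24] and, for the underlying closest pair problem, the range of dimensions [SXY26].

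The hard instances in these results are carefully placed encodings of Boolean vectors. In applications, the points are often independent samples from a simple density. One might hope that the factor $L^{O(d)}$ can be avoided on such data, especially if only an aggregate of the outputs is needed.

We show that it cannot. Assume the **OV** conjecture for randomized algorithms, and draw all points independently and uniformly from $[0,1]^d$. For every $\delta>0$ there are constants $\alpha,\gamma,d_0>0$ such that, in every dimension $d_0\le d\le\log n$, **no algorithm running in time**
$$O\big(n^{2-\delta}(2+L/d)^{\alpha d}\big)$$
**computes even the single number $\frac1n\sum_jF(u_j)$ to error $2^{-L}$ with probability $n^{-\gamma}$.**

- For $d\le\log n/\log\log n$, including every large enough constant $d$, the factor can be replaced by $L^{\alpha d}$. The exponent of the Fast Gauss Transform is therefore optimal up to a constant factor, even on random points.
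- For $d=\lfloor\log n\rfloor$, hardness already holds at inverse polynomial error.
- The uniform distribution can be replaced by any efficiently samplable mixture that gives enough weight to the uniform distribution on some cube (Definition 2.5).

The main result is Theorem 4.8. Its proof has two parts. The first is an elementary worst-case reduction from **OV**. The second is an unconditional reduction from worst-case points to random points. For the unit cube and $d\le\log n$, this second reduction increases $L\ge\log n$ by only a constant factor, which is what keeps the bound tight up to logarithmic dimension.

## 2 Preliminaries

Logarithms are to base 2. The parameters $d=d(n)$ and $L=L(n)$ are positive integers, computable in time $O(n)$, with $d\le L$. Points may repeat. For lists $A,B$ of points, put
$$G(u,v)=e^{-\|u-v\|^2},\qquad S(A,B)=\sum_{u\in A}\sum_{v\in B}G(u,v).$$
Algorithms receive coordinates truncated to $2L$ bits after the binary point, with $O(L)$ bits before it. Each partial derivative of $G$ is at most 1 in absolute value. Truncation therefore changes a kernel value by at most $d2^{-2L}\le\varepsilon/2$.

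**Problem 2.1** (Orthogonal Vectors, $\mathbf{OV}(N,m)$). Given two lists of $N$ vectors in $\{0,1\}^m$, decide whether some vector of the first is orthogonal to some vector of the second.

**Conjecture 2.2** (**OV** conjecture). For each $\delta>0$ there is $c\ge1$ such that $\mathbf{OV}(N,\lceil c\log N\rceil)$ has no $O(N^{2-\delta})$-time algorithm.

The *randomized* conjecture also excludes bounded-error algorithms. Each version follows from the corresponding version of the Strong Exponential Time Hypothesis [Wil05].

**Problem 2.3** (Gauss transform and Gauss sum). The input is two lists $A,B$ of $n$ points in $\mathbb R^d$. The problem $\mathbf{GT}(n,d,\varepsilon)$ asks for every value $F(u_j)$ to within $\varepsilon$. The problem $\mathbf{GS}(n,d,\varepsilon)$ asks only for $S(A,B)/n^2$ to within $\varepsilon$.

Averaging a solution of **GT** solves **GS**, so all our lower bounds for **GS** apply to **GT**. An algorithm *solves* **GS** *on $\mu$ with probability $\rho$* if, for all large $n$, it is correct with probability at least $\rho$ over its coins and over $2n$ independent input points drawn from $\mu$.

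**Problem 2.4** (Distance histogram, $\mathbf{DH}(N,d,M)$). Given two lists of $N$ points in $\{0,\dots,M\}^d$, output for each $0\le k\le dM^2$ the number $h_k$ of cross pairs at squared distance $k$.

Shorter lists can be padded with copies of the origin. The pairs that involve padding are then counted directly and subtracted.

**Definition 2.5.** A distribution $\mu=\mu_n$ on $\mathbb R^d$ is *$\gamma$-spread* if
$$\mu=\beta U+(1-\beta)\mu',\qquad \beta\ge n^{-\gamma},$$
where $U$ is uniform on a cube $q+[0,\ell]^d$ of side $n^{-1/d}\le\ell\le1$. We also require that $\beta,q,\ell$ have $O(d+\log n)$-bit rational entries computable in time $O(n)$. Finally, for every $L\ge\max(d,\log n)$, a truncated sample of $\mu'$ must be producible in time $O(L^{10})$, up to statistical distance $n^{-10}$.

The uniform distribution on $[0,1]^d$ is $\gamma$-spread for all $d$ and $\gamma$. So is the standard normal distribution when $d\le\frac\gamma4\log n$: take $\beta=2^{-4d}$ and the unit cube, and sample $\mu'$ by rejection. In fixed dimension, any density that is bounded below on some open set qualifies, subject to the sampling requirement.

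## 3 Previous work

Our proofs are self-contained. This section describes the closest results and the ideas we borrow.

### 3.1 The reduction of Axiotis, Makelov and Yuan

The proof in [AMY] passes from **OV** to Hopcroft's problem using [Wil18, Che20], then to bichromatic closest pair, and finally to **GT**. The middle step squares the dimension, which causes the exponent $d^{1/2-\eta}$. Its authors ask whether this step can be made linear. Our reduction does not use it.

### 3.2 Other worst-case bounds

Backurs, Indyk and Schmidt [BIS17] and Aggarwal and Alman [AA22] prove hardness in logarithmic or higher dimension. The closest result to ours is by Alman and Guan [AG24]. For $d=o(\log n)$, they obtain conditional quadratic hardness once $\log L\ge\widetilde\Omega((\log n)/d)$, where the tilde hides lower-order factors. Following [ACSS20], they recover counts of distances from kernel sums at several scales. Lemma 4.3(b) uses that idea.

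Saha, Xu and Ye [SXY26] use number fields to prove that Hopcroft's problem and closest pair are conditionally quadratic in every constructible superconstant dimension. Their encoding may offer another route to a worst-case bound like Theorem 4.4, which for us is an intermediate step. We use instead a classical interpolation property of lacunary sequences (see [GH13]).

We know of no published lower bound for the Gauss transform of random points.

### 3.3 Worst-case to average-case reductions

Interpolation along random lines goes back to Lipton [Lip91]. It was adapted to approximate computation over the reals in [AA13], and to fine-grained complexity over finite fields in [BRSV17, DLV20]. Amplification by hiding a small random instance inside a large one is a standard direct product technique [IJKW10, HS23].

We add two steps. A calibrated order statistic picks out a correct answer from mostly wrong ones, without verifying it. A finite difference cancels random filler points, which lets us interpolate over a long interval.

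## 4 The hardness of the Gauss Transform on random points

### 4.1 From OV to distance histograms

Write $\chi(z)=e^{2\pi iz}$. The first lemma says that one integer can approximately prescribe $b$ phases.

**Lemma 4.1.** Let $D\ge2$ be an integer, $M=D^b$, and $\varphi_0,\dots,\varphi_{b-1}\in[0,1)$. There are an integer $0\le Y<M$ and reals $|\xi_k|\le1/D$ such that $D^kY/M\equiv\varphi_k-\xi_k\pmod 1$ for all $0\le k<b$.

*Proof.* Take $Y=\sum_k\lfloor D\varphi_k\rfloor D^{b-1-k}$. Both $\varphi_k$ and the fractional part of $D^kY/M$ lie in $\lfloor D\varphi_k\rfloor/D+[0,1/D)$. □

**Lemma 4.2.** For every $\kappa\in(0,1)$ there is an integer $D$ with the following property. Let $m\ge\log N$, $d\le N$ and $M=D^{\lceil m/d\rceil}$. Then $\mathbf{OV}(N,m)$ reduces deterministically to $O(m^32^{\kappa m})$ instances of $\mathbf{DH}(N,d,M)$, with additional time $(N+dM^2)\,d\operatorname{poly}(m)$ per instance.

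*Proof.* Choose $\sigma\in(0,\frac12)$ with binary entropy at most $\kappa$, and an integer $D\ge2\pi\cdot2^{8/\sigma}$. Since $0\le\langle x,y\rangle\le m$, the number of orthogonal pairs is the average of
$$Z_\psi=\sum_{x,y}\chi(\psi\langle x,y\rangle)$$
over $\psi\in\{0,\frac1{m+1},\dots,\frac m{m+1}\}$. It suffices to compute each $Z_\psi$ to within $1/4$.

Fix $\psi$ and put $b=\lceil m/d\rceil$. Pad the vectors with zeros and cut them into $d$ blocks of length $b$. Encode $x$ as the point $X$ with coordinates $X_r=\sum_{k<b}x_{r,k}D^k$. Encode $y$ as the point $Y$ whose $r$-th coordinate comes from Lemma 4.1 applied to the phases $(\psi y_{r,k})_k$. Both points lie in $\{0,\dots,M\}^d$.

Let $\xi_j(y)$ be the error of Lemma 4.1 at the $j$-th original coordinate. Then
$$\langle X,Y\rangle/M\equiv\psi\langle x,y\rangle-\sum_{j=1}^mx_j\xi_j(y)\pmod1.$$
Put $\zeta_j(y)=\chi(\xi_j(y))-1$, so that $|\zeta_j(y)|\le2\pi/D$. Because $x_j\in\{0,1\}$, we have $\chi(x_j\xi_j)=1+x_j\zeta_j$. Multiplying out gives
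$$\chi(\psi\langle x,y\rangle)=\chi\Big(\frac{\langle X,Y\rangle}M\Big)\sum_{I\subseteq[m]}\ \prod_{j\in I}x_j\prod_{j\in I}\zeta_j(y).$$
The terms with $|I|>\sigma m$ contribute at most $2^m(2\pi/D)^{\sigma m}\le2^{-7m}$, and we discard them. At most $2^{\kappa m}$ terms remain.

Substitute $2\langle X,Y\rangle=\|X\|^2+\|Y\|^2-\|X-Y\|^2$. Each remaining term becomes
$$w_1(x)\,w_2(y)\,\chi\big(-\|X-Y\|^2/(2M)\big),\qquad |w_1|,|w_2|\le1.$$
Round the real and imaginary parts of the weights to $10m$ bits. The total error for one pair is now at most $2^{-7m}+2^m2^{3-10m}\le2^{-5m}$. Over all $N^2\le2^{2m}$ pairs it is at most $1/8$.

By binary expansion, each rounded weight function is a linear combination of $O(m)$ indicators of sublists. The sum of one term over all pairs is therefore a known combination of $O(m^2)$ numbers $\sum_kh_k\chi(-k/(2M))$, where $h$ is the histogram of a pair of sublists. We evaluate these combinations with total error at most $1/8$.

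**Running time:** All numbers have $O(m)$ bits. Each instance requires one pass over the points and one over its histogram. □

### 4.2 From distance histograms to Gauss sums

**Lemma 4.3.** Let $M\ge2$ and $p=dM^2$. Then $\mathbf{DH}(N,d,M)$ reduces deterministically, in time $N(L\log N)^{O(1)}$, to either of the following. Here $C_*$ is an absolute constant.

(a) One instance of $\mathbf{GS}(N,d,2^{-L})$ with integer points, for any $L\ge C_*\,p\log N$.

(b) $p+1$ instances of $\mathbf{GS}(N,d,2^{-L})$ with points in $[0,1]^d$, for any $L\ge C_*(p\log M+\log N)$.

*Proof.* Scaling both lists by $\lambda$ gives the sum $P(e^{-\lambda^2})$, where $P(z)=\sum_{k=0}^ph_kz^k$.

(a) Let $\lambda$ be the least positive integer with $z=e^{-\lambda^2}\le1/(8N^2)$, and compute $P(z)$ to within $z^p/4$. Suppose $h_0,\dots,h_{k-1}$ are known. Subtract their terms and divide by $z^k$. The result differs from $h_k$ by at most $N^2z+1/4\le3/8$, so rounding recovers $h_k$.

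(b) For $0\le s\le p$, take $\lambda_s=(p+s)/(2pM)\le1/M$ and $z_s=e^{-\lambda_s^2}\in[1/e,1]$. Then
$$|z_s-z_{s'}|\ge|\lambda_s^2-\lambda_{s'}^2|/e\ge|s-s'|/(6pM^2).$$
The absolute values of the coefficients of all the Lagrange basis polynomials for these nodes sum to at most
$$\sum_{s=0}^p\frac{2^p(6pM^2)^p}{s!\,(p-s)!}=\frac{(24pM^2)^p}{p!}\le(66M^2)^p.$$
Thus the values $P(z_s)$, known to within $\frac14(66M^2)^{-p}$, determine every $h_k$ by interpolation and rounding. □

**Theorem 4.4.** Assume the **OV** conjecture. For each $\delta\in(0,1]$ there are $\gamma,C>0$ such that $\mathbf{GS}(N,d,2^{-L})$ has no $O(N^{2-\delta})$-time algorithm in either of these settings:

(a) integer points, with $CdN^{C/d}\log N\le L\le N^\gamma$;

(b) points in $[0,1]^d$, with $CdN^{C/d}\le L\le N^\gamma$.

Under the randomized conjecture, this also holds for bounded-error algorithms.

*Proof.* Take $c$ from the conjecture for the saving $\delta/2$. Apply Lemma 4.2 with $m=\lceil c\log N\rceil$ and $\kappa=\delta/(4c)$. Then $M\le D^2N^{c\log D/d}$. Also $\log N\le dN^{1/d}$. For large enough $C$, the assumed lower bounds on $L$ therefore meet the requirements of Lemma 4.3.

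**Running time:** Since $dM^2\le L\le N^\gamma$, the hypothetical algorithm solves **OV** in time $N^{2-\delta+\delta/4+O(\gamma)}$. This is $O(N^{2-\delta/2})$ for small $\gamma$, a contradiction. For a randomized algorithm, replace each call by the median of $O(\log N)$ calls. □

### 4.3 Amplifying a small success probability

From now on $L\ge\log n$, and $O^*$ hides factors $L^{O(1)}$ with an absolute exponent. Put $\Delta=n^22^{-L}$. In this subsection we assume that we can sample from $\mu$ in time $O^*(1)$.

**Lemma 4.5.** Suppose an algorithm $\mathcal A$ solves $\mathbf{GS}(n,d,2^{-L})$ on $\mu$ with probability $\rho$, in time $T\ge n$. Let $1\le K\le n$ and $n_0=\lfloor n/K\rfloor$.

There is a randomized procedure that takes lists $A_1,\dots,A_J,B_1,\dots,B_J$ of $n_0$ points each and outputs numbers $\widehat S_{ij}$ in time
$$O^*\big(\rho^{-2}(J^2T+Jnn_0+n^2)\big).$$
Whenever the pair $(A_i,B_j)$ is within statistical distance $\eta$ of $2n_0$ independent samples from $\mu$,
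$$\Pr\big[|\widehat S_{ij}-S(A_i,B_j)|>3\Delta\big]\le\eta+\frac{32}{\rho^2K}+\frac6{n^2}.$$

*Proof.* Fix a deterministic approximation $\widetilde G$ of $G$, computed from truncated points, with error at most $2^{-L}$. Let $\widetilde S$ be the corresponding sum. It is exactly additive over sublists. Define the *error* of a run of $\mathcal A$ as
$$E=n^2\mathcal A(A,B)-\widetilde S(A,B).$$
For a random instance, let $\pi_-=\Pr[E<-2\Delta]$ and $\pi_+=\Pr[E\le2\Delta]$. By hypothesis, $\pi_+-\pi_-\ge\rho$.

*One block barely affects these probabilities.* Mark $K$ disjoint blocks $Z_1,\dots,Z_K$ in the instance, each with $n_0$ sources and $n_0$ queries. Let $\pi_\pm(z)$ be the same two probabilities after a uniformly chosen block is overwritten with $z$.

Let $f$ be the indicator of either event, and put $f_k(z)=\mathbb E[f\mid Z_k=z]-\mathbb Ef$. The blocks are independent, so the variables $f_k(Z_k)$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. Hence $\sum_k\mathbb Ef_k^2\le\operatorname{Var}f\le\frac14$.

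Now $\pi_\pm(z)-\pi_\pm=\frac1K\sum_kf_k(z)$. By convexity, its mean square for a random block $z$ is at most $1/(4K)$. Chebyshev's inequality shows that, except with probability $32/(\rho^2K)$,
$$|\pi_-(z)-\pi_-|\le\rho/8\quad\text{and}\quad|\pi_+(z)-\pi_+|\le\rho/8.\tag{1}$$

*The procedure.* Let $R=\lceil256\rho^{-2}\ln n\rceil$.

1. Draw $R$ independent random instances. Run $\mathcal A$ on each and compute its error by brute force. Let $\nu$ be the number of errors below $-2\Delta$.
2. Delete a uniformly chosen block from instance $r$, leaving lists $\bar A_r,\bar B_r$. By brute force, compute $\widetilde S(\bar A_r,\bar B_r)$, $\widetilde S(A_i,\bar B_r)$ and $\widetilde S(\bar A_r,B_j)$ for all $i,j,r$.
3. For each $i,j,r$, put $(A_i,B_j)$ in place of the deleted block and run $\mathcal A$ with fresh coins. Multiply its answer by $n^2$ and subtract the three sums from step 2. This leaves $\widetilde S(A_i,B_j)+E_r$, where $E_r$ is the error of this run.
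4. Output as $\widehat S_{ij}$ the $t$-th smallest of these $R$ values, where $t=\nu+\lceil\rho R/2\rceil$. If $t>R$, output 0.

*Correctness.* Fix $z=(A_i,B_j)$ satisfying (1). The errors $E_1,\dots,E_R$ are then independent and identically distributed. Consider the three counts $\nu$, $\#\{r:E_r<-2\Delta\}$ and $\#\{r:E_r\le2\Delta\}$. By Hoeffding's inequality, all three are within $\rho R/16$ of their means, except with probability $6/n^2$. In that case, using $\rho R/4\ge1$,
$$\#\{r:E_r<-2\Delta\}\le R\big(\pi_-+\tfrac{3\rho}{16}\big)<t\le R\big(\pi_-+\tfrac{13\rho}{16}\big)\le\#\{r:E_r\le2\Delta\}.$$
So the $t$-th smallest error lies in $[-2\Delta,2\Delta]$. Passing from $\widetilde S$ to $S$ adds at most $\Delta$. The number $\widehat S_{ij}$ depends only on $z$ and the procedure's coins, so changing the law of $z$ costs at most $\eta$.

**Running time:** Steps 1 and 2 cost $O^*(R(T+n^2+Jnn_0))$. Steps 3 and 4 cost $O^*(RJ^2T)$. □

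### 4.4 From worst-case points to random points

We will move each worst-case point along a random line. The moved point is uniform in a small box, so its law can be far from $\mu$. The next lemma hides it among filler points.

Let $\mu$ be $\gamma$-spread, and let $Q$ be a box in the support of $U$ with $U(Q)\ge n^{-\gamma}$. Draw a *group* of $g=\lceil n^{3\gamma}\rceil$ samples from $\mu$, recording which component produced each. A *vacancy* is a sample that came from $U$ and lies in $Q$. To *plant* a point $z$ is to write it over the first vacancy, if there is one.

**Lemma 4.6.** A vacancy exists except with probability $\exp(-n^\gamma)$. Suppose $z$ is independent of the group and within statistical distance $\eta$ of uniform on $Q$. Then the group after planting is within distance $\eta$ of $g$ independent samples from $\mu$.

*Proof.* Each sample is a vacancy with probability at least $n^{-2\gamma}$, which gives the first claim. Conditioned on the set of vacant positions, the first vacancy is uniform on $Q$ and independent of the other samples. Replacing it by another uniform point of $Q$ preserves the law. □

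The following reduction uses no conjecture.

**Lemma 4.7.** Let $\delta\in(0,1]$, and let $\gamma>0$ be at most a sufficiently small absolute multiple of $\delta$. There is $C_0=C_0(\gamma)$ with the following property. Let $d\ge2$, let $\mu$ be $\gamma$-spread with cube side $\ell$, and suppose
$$C_0\,(L_0+d+\log n)\log\Big(\frac2\ell+\frac d{\log n}\Big)\le L\le n^\gamma.$$
Suppose $\mathbf{GS}(n,d,2^{-L})$ can be solved on $\mu$ with probability $n^{-\gamma}$ in time $O(n^{2-\delta})$. Then every instance of $\mathbf{GS}(N,d-1,2^{-L_0})$ with $N\le n^2$ and points in $[0,1]^{d-1}$ can be solved with probability $2/3$ in time $O(n^{4-\delta/2})$.

*Proof.* We work with the truncated input points, which costs at most $2^{-L_0}/2$ in the answer. Give every point a new first coordinate equal to 0. We first describe the reduction with exact random reals. Set
$$K=\lceil n^{4\gamma}\rceil,\quad n_0=\lfloor n/K\rfloor,\quad n_1=\lfloor n_0/g\rfloor,\quad J=\lceil N/n_1\rceil,$$
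$$\theta=n^{-3},\qquad p=L_0+52d+\lceil8\log n\rceil+6.$$
Let $\tau_0$ be the largest power of two that is at most $\min\{\frac12,\frac{\gamma\log n}{4d}\}$, and put $\tau=\ell\tau_0$. For large enough $C_0$, the hypothesis on $L$ gives
$$L\ge p\log(6/\tau)+L_0+8\log n+8.\tag{2}$$
In particular, $p\le n^\gamma$. Partition the sources into $X_1,\dots,X_J$ and the queries into $Y_1,\dots,Y_J$, with at most $n_1$ points in each part. We will estimate every $S(X_i,Y_j)$.

*Random lines.* For each input point $x$, whether source or query, draw $r_x$ independently and uniformly from $[0,(1-\tau_0)\ell]^d$. Let $e_1$ be the first unit vector, and define
$$x^a(t)=q+(1-t)x+t\,r_x+a\theta e_1,\qquad a\in\{0,1\}.$$
For $t\in[1-\tau,1]$, the point $x^0(t)$ is uniform on a cube $Q_x(t)$. This cube lies in $q+[0,\ell]^d$, because $\tau+(1-\tau_0)\ell=\ell$. Its side is at least $(1-\tau_0)^2\ell$, so
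$$U(Q_x(t))\ge(1-\tau_0)^{2d}\ge2^{-4\tau_0d}\ge n^{-\gamma}.$$
The shifted point $x^1(t)$ is within statistical distance $4\theta/\ell\le4n^{-2}$ of uniform on $Q_x(t)$.

*The calls.* Use the nodes $t_s=1-\tau s/p$ for $1\le s\le p$. For each $i$ and $s$, draw $n_0$ samples from $\mu$ and assign a separate group of $g$ of them to each $x\in X_i$. Form two lists $A^0_{i,s}$ and $A^1_{i,s}$ from these *same* samples. In $A^a_{i,s}$, plant $x^a(t_s)$ in the group of $x$, using the box $Q_x(t_s)$. Form $B^0_{j,s}$ and $B^1_{j,s}$ from $Y_j$ in the same way, with fresh samples.

By Lemma 4.6, each pair $(A^a_{i,s},B^b_{j,s})$ is within distance $8/n$ of $2n_0$ independent samples from $\mu$. Apply Lemma 4.5 with $\rho=n^{-\gamma}$, once for each of the $4p$ triples $(s,a,b)$.

Fix $i,j$. With probability at least
$$1-4p\Big(\frac8n+\frac{32}{n^{2\gamma}}+\frac6{n^2}\Big)-2pN\exp(-n^\gamma)=1-o(1),$$
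every group has a vacancy and all $4p$ sums $S(A^a_{i,s},B^b_{j,s})$ are estimated to within $3\Delta$. Assume that this happens.

*Cancelling the fillers.* Define
$$H(t)=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\sum_{x\in X_i}\sum_{y\in Y_j}G\big(x^a(t),y^b(t)\big).$$
A filler source is the same point for $a=0$ and $a=1$. A filler query is the same point for $b=0$ and $b=1$. Every pair containing a filler therefore cancels in the alternating sum, and
$$H(t_s)=\sum_{a,b}(-1)^{a+b}S(A^a_{i,s},B^b_{j,s}).$$
So we know each $H(t_s)$ to within $12\Delta$. The first coordinate of every input point is 0, which gives
$$H(0)=2\big(1-e^{-\theta^2}\big)S(X_i,Y_j),\qquad 2\big(1-e^{-\theta^2}\big)\ge n^{-6}.\tag{3}$$

*Extrapolating to $t=0$.* Each summand of $H$ has the form $\pm\exp(-\sum_k(u_k+tv_k)^2)$, with $u_k,v_k$ real and $|v_k|\le2$. It is entire in $t$, with modulus at most $\exp(4d\,|\operatorname{Im}t|^2)$. On the circle $|t|=3$ we thus have
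$$|H(t)|\le4n^2e^{36d}\le4n^22^{52d}.$$
Let $P$ be the polynomial of degree less than $p$ that agrees with $H$ at the nodes, and let $\omega(t)=\prod_s(t-t_s)$. We have $|\omega(0)|\le1$, and $|\omega(t)|\ge2^p$ on the circle. Hermite's remainder formula gives
$$|H(0)-P(0)|=\bigg|\frac1{2\pi i}\oint_{|t|=3}\frac{\omega(0)H(t)}{\omega(t)\,t}\,dt\bigg|\le4n^22^{52d-p}.$$
Write $P(0)=\sum_sc_sH(t_s)$, where $c_s=\prod_{s'\ne s}t_{s'}/(t_{s'}-t_s)$. The nodes lie in $[0,1]$ with spacing $\tau/p$, so
$$\sum_s|c_s|\le\sum_{s=1}^p\frac{(p/\tau)^{p-1}}{(s-1)!\,(p-s)!}=\frac{(2p/\tau)^{p-1}}{(p-1)!}\le(6/\tau)^p.$$
By (3), we obtain $S(X_i,Y_j)$ with error at most
$$n^6\Big(4n^22^{52d-p}+12n^22^{-L}(6/\tau)^p\Big)\le2^{-L_0}/8,$$
where the last step uses the choice of $p$ and (2). We do the arithmetic accurately enough to keep this error below $2^{-L_0}/4$.

Repeat the whole experiment $O(\log n)$ times, and take the median for each $(i,j)$. With probability $1-o(1)$, all $J^2\le N^2$ medians have error at most $2^{-L_0}/4$. Their sum divided by $N^2$ is the required answer.

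*Finite precision.* The uniform random reals are used only through truncations of affine functions of them and through tests of membership in boxes. Revealing $O(L)$ bits of each decides any one of these, except with probability $n^{-10}$. The reduction makes $n^{2+O(\gamma)}$ such decisions and draws $n^{2+O(\gamma)}$ samples from $\mu'$. The finite implementation therefore agrees with the ideal one with probability $1-o(1)$.

**Running time:** We have $J=O(n^{1+7\gamma})$ and $L\le n^\gamma$. By Lemma 4.5, the total time is
$$O^*\big(n^{2\gamma}(J^2n^{2-\delta}+Jnn_0+n^2)\big)=n^{4-\delta+O(\gamma)}+n^{3+O(\gamma)}.$$
The constants in $O(\gamma)$ are absolute, so this is $O(n^{4-\delta/2})$. □

### 4.5 The lower bound on random points

**Theorem 4.8** (Main theorem). Assume the randomized **OV** conjecture. For every $\delta\in(0,1]$ there are constants $\gamma>0$ and $C\ge1$ such that the following holds. Let $\mu$ be any $\gamma$-spread distribution on $\mathbb R^d$, and suppose that for all large $n$,
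$$C\,d\,n^{C/d}\log\Big(2+\frac d{\log n}\Big)\le L\le n^\gamma.$$
Then no $O(n^{2-\delta})$-time algorithm solves $\mathbf{GS}(n,d,2^{-L})$ on $\mu$ with probability $n^{-\gamma}$.

*Proof.* Let $\gamma_1,C_1\,$ be the constants of Theorem 4.4(b) for the saving $\delta/4$, with $C_1\ge1$. Choose $\gamma\le\min\{\gamma_1,\frac12\}$ small enough for Lemma 4.7. The hypothesis on $L$ forces $d\ge C/\gamma\ge2$.

Suppose such an algorithm exists. Given $N$, put
$$n=\lceil\sqrt N\rceil,\qquad d=d(n),\qquad L_0=\big\lceil C_1(d-1)N^{C_1/(d-1)}\big\rceil.$$
Then $L_0+d+\log n=O(d\,n^{4C_1/d})$. Since $\log(1/\ell)\le(\log n)/d\le n^{1/d}$, we also have
$$\log\Big(\frac2\ell+\frac d{\log n}\Big)\le2n^{1/d}\log\Big(2+\frac d{\log n}\Big).$$
For large enough $C$, Lemma 4.7 therefore applies. It solves $\mathbf{GS}(N,d-1,2^{-L_0})$ on the unit cube in worst-case time $O(N^{2-\delta/4})$. As $L_0\le L\le N^{\gamma_1}$, this contradicts Theorem 4.4(b). □

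We now restate the theorem for algorithms that take the accuracy as an input.

**Corollary 4.9.** Assume the randomized **OV** conjecture. For every $\delta\in(0,1]$ there are $\alpha,\gamma,d_0,C'>0$ such that, for any $\gamma$-spread $\mu$, no algorithm solves **GS** or **GT** on $\mu$ with probability $n^{-\gamma}$:

(a) in time $O(n^{2-\delta}(2+L/d)^{\alpha d})$, for any given $d_0\le d(n)\le\log n$;

(b) in time $O(n^{2-\delta}L^{\alpha d})$, for any given $d_0\le d(n)\le\log n/\log\log n$;

(c) in time $O(n^{2-\delta})$, when $d=\lfloor\log n\rfloor$ and $L=\lceil C'\log n\rceil$.

*Proof.* Take $\gamma,C$ from Theorem 4.8 for the saving $\delta/2$. Put $d_0=2C/\gamma$ and $L=\lceil2Cd\,n^{C/d}\rceil$. For $d_0\le d\le\log n$ and large $n$, this $L$ satisfies the hypothesis of the theorem. Moreover,
$$(2+L/d)^d\le(2C+3)^dn^C\le n^{C+\log(2C+3)}.$$
In case (b) we also have $d^d\le n$, so $L^d\le n^{1+C+\log(2C+3)}$. For small $\alpha$, either running time is then $O(n^{2-\delta/2})$, a contradiction. For (c), note that $n^{1/d}\le4$ and take $C'=2C\cdot4^C$. □

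The worst-case half of the proof also strengthens the bound of [AMY] in its original setting of integer points, without randomization.

**Corollary 4.10.** Assume the **OV** conjecture. For every $\delta\in(0,1]$ there are $\alpha,d_0>0$ such that, for $d_0\le d=O(\log n)$, **GT** on integer points has no algorithm running in time
$$O\big(n^{2-\delta}L^{\alpha\min\{d,\ \log n/\log\log n\}}\big).$$

*Proof.* Let $k=\min\{d,\lfloor\log n/\log\log n\rfloor\}$. Use Theorem 4.4(a) for the saving $\delta/2$ in dimension $k$, and pad the points with zeros to dimension $d$. Take $d_0=2C/\gamma$ and $L=\lceil Ck\,n^{C/k}\log n\rceil$. Then $d\le L\le n^\gamma$ for large $n$, and $L^k\le n^{C+2+\log(2C)}$, where we may assume $C\ge1$. A small enough $\alpha$ gives a contradiction. □

### 4.6 Limits of the lower bound

The constants $\alpha$ and $d_0$ depend on the unspecified constant $c$ in the **OV** conjecture. We therefore do not determine the best constant in the exponent, and we prove nothing for particular small dimensions such as 2 or 3. For $d\gg\log n$, Theorem 4.8 has an extra factor $\log(d/\log n)$ in $L$. It comes from shortening the interpolation interval, and we do not know whether it is needed.

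## 5 Algorithms for the Gauss Transform

For comparison, we include the standard Taylor expansion algorithm, a single-box relative of [GS91] (see also [AA22]).

**Lemma 5.1.** On points in $[0,1]^d$, the problem $\mathbf{GT}(n,d,2^{-L})$ can be solved deterministically in time $n(2+L/d)^{O(d)}(L\log n)^{O(1)}$.

*Proof.* Write $G(u,v)=e^{-\|u\|^2}e^{-\|v\|^2}e^{2\langle u,v\rangle}$, and keep the Taylor terms of the last factor of degree below $p=\lceil4ed\rceil+L+2$. Since $0\le2\langle u,v\rangle\le2d$, the error is at most
$$G(u,v)\,(2d)^p/p!\le2^{-p}\le\varepsilon/4.$$
The expansion is a sum of at most $\binom{p+d}d=(2+L/d)^{O(d)}$ products of a function of $u$ and a function of $v$. Sum each source factor once over all sources, then evaluate at each query. Arithmetic with $O(L+\log n)$ bits suffices. □

Together with Theorem 4.8, this shows that the same quantity governs the problem on random points as in the worst case.

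**Corollary 5.2.** Let $d\le\log n$ and $d\le L=n^{o(1)}$.

(a) If $d\log(2+L/d)=o(\log n)$, then **GT** can be solved in time $n^{1+o(1)}$ on every input in $[0,1]^d$.

(b) If $d\log(2+L/d)=\omega(\log n)$ and the randomized **OV** conjecture holds, then for no $\delta>0$ can **GS** be solved on uniform points of $[0,1]^d$ in time $O(n^{2-\delta})$ with probability $n^{-o(1)}$.

*Proof.* Part (a) is Lemma 5.1. In (b), we have $n^{1/d}\ge2$, so for every constant $C$ and all large $n$,
$$2+L/d\ge n^{(C+\log(2C+2))/d}\ge(2C+2)\,n^{C/d}.$$
Hence $L\ge2Cd\,n^{C/d}$, and Theorem 4.8 applies. □
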